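# Conditionally Invariant Components Are Worth Target Labels: Equivalences and a Sharp Majority Threshold in Domain Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

A conditionally invariant component (CIC) is a feature whose law given the label is the same in every domain. Wu, Chen, Ha and Yu used CICs to correct label shift, to detect failures of adaptation, and to prevent label flipping. Their guarantees are limited by the accuracy of the CIC. We show that, above a sharp threshold, this accuracy affects only the sample size. We work in a nonparametric model where each class has its own style variable and the joint law of label and style changes arbitrarily. If, under every label prior, a CIC sometimes makes one class more likely than not, then each unlabeled target point can be turned into an exactly unbiased signed labeled example. The oracle target risk is then attained at the supervised rate. The threshold and the constant are exact. For two classes we prove the converse: an informative CIC exists if and only if label shift can be estimated, if and only if the oracle risk can be attained. In the Gaussian model of Wu et al., with any number of classes, these properties hold exactly when the perturbation subspaces are pairwise disjoint, even if every linear CIC is constant. Under Gaussian noise we also obtain dimension-free risk estimates when nothing is known about the interventions.

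## 1 Introduction

Classifiers are often trained in some environments and used in another. In *domain adaptation* (DA), the learner has labeled data from source domains and only unlabeled data from the target. Unlabeled data say nothing about target labels unless an assumption links the domains, so the theory of DA is largely a study of such assumptions.

Label shift assumes that all domains share the law of the covariates $X$ given the label $Y$ (Lipton et al., 2018). A much weaker assumption asks this only of some feature $Z=\phi(X)$, called a *conditionally invariant component* (Gong et al., 2016; Heinze-Deml and Meinshausen, 2021). Wu et al. (2025) identified three roles for CICs. They allow label shift to be corrected, they bound the target risk of other algorithms, and they anchor distribution matching in the JointDIP algorithm.

In each role the guarantee stops at the accuracy of the CIC. The corrected classifier competes with the best invariant classifier. The risk bound has a slack of twice the invariant classifier's error. JointDIP is shown to be no worse than a classifier built on a linear CIC, and its stated guarantee for nonlinear CICs is false (Appendix A). These results say little when the CIC is 60% accurate and the best target classifier is 99% accurate.

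This leaves two questions. When does a weak CIC lead all the way to the oracle target risk? And is a CIC merely one convenient assumption, or is it necessary?

### 1.1 Our contributions

We answer both questions for *style models*, in which what may change across domains depends on the class. They extend the label-dependent linear perturbations of Wu et al. to arbitrary distributions and arbitrary nonlinear mixing.

First, we associate with a CIC a number $\gamma(Z)\in[0,1]$, its *edge*. When the edge is positive, one unlabeled target point yields an unbiased labeled example with a signed weight of size at most $1/\gamma(Z)$ (Theorem 1). This performs all three roles with no error floor and no dependence on the dimension. The constant is optimal for every law of $Z$. With three or more classes, an invariant classifier of accuracy above $1/2$ always suffices, whereas accuracy $1/2$ is compatible with an undetectable change of every label (Theorem 2). Theorem 3 treats styles estimated from source data.

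Second, for two classes we prove that CICs are necessary. Weak robustness, conditional invariance, label shift estimation, risk estimation and oracle adaptation are all equivalent. In every style model, estimating the risk of an arbitrary classifier is no harder than estimating the label proportion, up to an absolute constant (Theorem 4).

Finally, we characterize adaptation in the Gaussian model of Wu et al. for any number of classes, and find exact nonlinear CICs where no linear one exists (Theorem 5). For arbitrary unknown mean shifts, a black-box CIC that tolerates a little extra noise gives dimension-free risk estimates, and this tolerance cannot be dropped (Theorem 6).

Section 2 sets up the problem and reviews earlier work. Sections 3 to 5 present the three groups of results, Section 6 discusses their limits, and the appendices contain the proofs.

## 2 Background and problem setup

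### 2.1 Domain adaptation problem setup

Covariates lie in a standard Borel space and labels in $\mathcal Y=\{1,\dots,L\}$, with $L\ge2$. A *domain* is a law $P$ of $(X,Y)$. We write $P_X$ for its covariate marginal and $R_P(h)=P(h(X)\ne Y)$ for the risk of a classifier. Features and classifiers may be randomized unless called deterministic.

The target belongs to a family $\mathcal Q$ of domains, and the learner receives $n$ independent draws from its covariate marginal. The role of the sources is to reveal $\mathcal Q$. We treat $\mathcal Q$ as known except in Sections 3.4 and 5.2.

**Definition 1 (CIC).** A feature $Z=\phi(X)$ is a *CIC* for $\mathcal Q$ if there are laws $q_1,\dots,q_L$ such that $Z\mid Y\sim q_Y$ under every $P\in\mathcal Q$. It is *informative* if these laws are not all equal. If $Z$ is a classifier, its *confusion matrix* is $(q_y(\{j\}))_{j,y}$.

**Definition 2 (Style model).** Let $P^0$ be a domain in which every class occurs, and let $\tau_1,\dots,\tau_L$ be measurable maps of $x$ into a standard Borel space. We call $\tau_y(x)$ the *style* of $x$ as a member of class $y$, and $S=(Y,\tau_Y(X))$ the *state*. The *style model* $\mathcal Q$ consists of all domains $P\ll P^0$ whose density is a function of $S$.

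Thus all domains share the law $K_s$ of $X$ given $S=s$, while the law of $S$ is free. There is no bound on the density, and the association between style and label may be reversed. Here are the main examples.

- Constant styles give label shift. A style common to all classes gives sparse joint shift (Chen et al., 2022; Tasche, 2023).
- In an anticausal structural model, intervene by setting a label-dependent set of covariates to random values. These covariates are the style. The other mechanisms are unrestricted, and the covariates may be observed through any injective map.
- Let class $y$ have density proportional to $p_y(x)\exp(\vartheta^\top\tau_y(x))$, with $\vartheta$ depending on the domain and the class. If $\vartheta$ ranges over an open set, Basu's (1955) theorem shows that a CIC for this parametric family is a CIC for the whole style model.

As a small example, let $X_2=X_1+1+\epsilon$ in class 1 and $X_1=X_2+1+\epsilon$ in class 2, where $\epsilon$ is standard Gaussian and independent of the variable on the right. The law of that variable changes freely. Then $\tau_1=x_1$, $\tau_2=x_2$, and $X_2-X_1$ is a CIC. The two styles together determine $X$, so only the trivial common style $\tau(x)=x$ describes this shift.

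**Notation.** We write $\mathrm{TV}(P,P')=\sup_A|P(A)-P'(A)|$ and $\|\nu\|_1$ for the total mass of $|\nu|$. The vectors $e_y$ are the standard basis of $\mathbb R^L$, and $C$ denotes an absolute constant.

### 2.2 Unbiased labelers

One object performs all three roles of a CIC.

**Definition 3 (Labeler).** A *labeler* for $\mathcal Q$ is a randomized map from $x$ to a real weight $W$ and an example $(\tilde X,\tilde Y)$ with the following property. For every $P\in\mathcal Q$ and bounded measurable $\ell$, if the input has law $P_X$, then
$$\mathbb E\big[W\,\ell(\tilde X,\tilde Y)\big]=\mathbb E_P\big[\ell(X,Y)\big].$$
Its *cost* is $\sup_{P\in\mathcal Q}\mathbb E W^2$.

Apply a labeler independently to the $n$ target points, and set $\hat R(h)=n^{-1}\sum_i W_i\,\mathbf 1\{h(\tilde X_i)\ne\tilde Y_i\}$.

**Proposition 1.** *Suppose the labeler has cost $V$ and the target is $P\in\mathcal Q$.*

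*(a) For every classifier $h$, $\hat R(h)$ is unbiased for $R_P(h)$ and has variance at most $V/n$.*

*(b) Let $\mathcal H$ be a countable class of deterministic classifiers whose error sets $\{(x,y):h(x)\ne y\}$ have VC dimension at most $d\ge1$. A minimizer $\hat h$ of $\hat R$ over $\mathcal H$ satisfies*
$$\mathbb E R_P(\hat h)\le\inf_{h\in\mathcal H}R_P(h)+C\sqrt{Vd/n}.$$

Appendix B.1 contains the proof. For constant classifiers, part (a) estimates the label proportions. The benchmark in part (b) is the oracle, which may use features that are far from invariant.

### 2.3 Related work

**Using invariant features to recover the others.** The closest work assumes that the same variables change in every class. Eastwood et al. (2023) show that an informative stable feature determines the target Bayes classifier if it is independent of the remaining features given the label. Chen et al. (2022) and Tasche (2023) identify the target under a common style and a rank condition, and Cheng et al. (2025) study a parametric version. Weak signals were therefore known to suffice in that case. These results do not cover the two-variable example above, where conditioning on a common style leaves no signal, and the majority threshold does not arise in them.

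**Other identification results.** Steinhardt and Liang (2016) estimate risks from three conditionally independent views, and Tsai et al. (2024) adapt through proxies of a latent shift. Kong et al. (2022) and Ng et al. (2025) identify the target through latent variable models under sufficient-variability conditions. These works give sufficient conditions for adaptation. They do not show that adaptation forces a CIC to exist.

**Techniques.** Signed unbiased losses come from learning with label noise (Natarajan et al., 2013). Our labeler inverts a diagonally dominant operator (Varah, 1975) by a random walk, as in the von Neumann–Ulam method (Forsythe and Leibler, 1950). An accuracy threshold of $1/2$ also appears in multiclass AdaBoost (Freund and Schapire, 1997). The duality in Theorem 4 follows Donoho and Liu (1991), Juditsky and Nemirovski (2009) and Polyanskiy and Wu (2019). Our addition is that a single functional, the label proportion, controls all the others.

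## 3 Unbiased target labels from a weak CIC

Throughout this section $\mathcal Q$ is a style model.

### 3.1 The edge of a CIC

Consider classifiers that may abstain. Under $P$, the largest possible excess of the probability of being right over the probability of being wrong is
$$\operatorname{edge}(P)=\mathbb E_P\Big(2\max_yP(Y=y\mid X)-1\Big)_+.$$

**Definition 4 (Edge).** The edge of the model is $\Gamma=\inf_{P\in\mathcal Q}\operatorname{edge}(P)$. The edge of a CIC whose class-conditional laws have densities $q_y$ with respect to a measure $\nu$ is
$$\gamma(Z)=\min_\pi\int\Big(2\max_y\pi_yq_y-\sum_k\pi_kq_k\Big)_+d\nu,$$
where $\pi$ ranges over the probability vectors on $\mathcal Y$.

The integral is the edge of $(Z,Y)$ under the prior $\pi$. A classifier based on $Z$ is also one based on $X$, so
$$\Gamma\ge\gamma(Z)\quad\text{for every CIC }Z.\tag{1}$$
The integral is continuous in $\pi$. Hence $\gamma(Z)>0$ exactly when, under every prior, $Z$ sometimes gives one class a posterior above $1/2$. This holds in the following cases.

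- There are two classes and $Z$ is informative.
- $Z$ is a classifier with error at most $e<1/2$ in each class. Then $\gamma(Z)\ge1-2e$.
- The $q_y$ are Gaussian with a common nonsingular covariance and distinct means. An extreme mean among the classes present wins far out in the tail.

### 3.2 The signed relabeling algorithm

The algorithm uses *scores* $\psi_1,\dots,\psi_L\ge0$, with sum $\Psi$. For a state $s=(y,t)$, define the right and wrong masses
$$\alpha(s)=\int\psi_y\,dK_s,\qquad\beta(s)=\sum_{k\ne y}\int\psi_k\,dK_s.$$
We require $\alpha-\beta\ge1$. For example, if $h$ has risk at most $e<1/2$ on all of $\mathcal Q$, we can take $\psi_k(x)=\mathbb P(h(x)=k)/(1-2e)$.

**Step 1.** Given $x$, return weight zero if $\Psi(x)=0$. Otherwise draw $k$ with probability $\psi_k(x)/\Psi(x)$, and set $s=(k,\tau_k(x))$ and $W=\Psi(x)$.

**Step 2.** At the current state $s=(y,t)$, do one of three things.

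- With probability $1/\alpha(s)$, draw $\tilde X\sim K_s$ and return $(W,\tilde X,y)$.
- With probability $\beta(s)/\alpha(s)$, draw $(x',k)$ with $k\ne y$ from the law $\psi_k(x')K_s(dx')/\beta(s)$. Move to the state $(k,\tau_k(x'))$, change the sign of $W$, and repeat Step 2.
- Otherwise, return weight zero.

Step 1 is ordinary pseudo-labeling. Step 2 simulates the mistakes that the pseudo-labeler would make on such examples and subtracts them.

### 3.3 Target guarantees and their sharpness

**Theorem 1.** *Suppose $\Gamma>0$, as holds when some CIC has a positive edge.*

*(a) With suitable scores, signed relabeling is a labeler with $|W|\le1/\Gamma$.*

*(b) For all $P,P'\in\mathcal Q$,*
$$\mathrm{TV}(P,P')\le\Gamma^{-1}\,\mathrm{TV}(P_X,P'_X).$$

*(c) There is a conditionally invariant classifier with an invertible confusion matrix and accuracy $(1+\Gamma)/L$ in every class.*

*(d) If some classifier has risk at most $e<1/2$ on all of $\mathcal Q$, then some conditionally invariant classifier with an invertible confusion matrix has risk at most $(L-1)e$.*

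Appendix B.2 contains the proof. By Proposition 1, the excess over the oracle target risk is at most $C\Gamma^{-1}\sqrt{d/n}$. A 60% accurate invariant classifier therefore gives the usual supervised bound, with 25 unlabeled points in place of each labeled one. Part (b) excludes label flipping, since matching covariate marginals within the model matches joint laws. Parts (c) and (d) go in the other direction: exact CICs follow from predictability and need not be assumed.

Under a common style, an invertible confusion matrix suffices for identification. The next result shows that in general the edge is the right quantity.

**Theorem 2.** *For any laws $q_1,\dots,q_L$ on a standard Borel space, there is a style model with a CIC $Z$ having these laws, and there are $P,P'\in\mathcal Q$, each with Bayes risk zero, such that*
$$\mathrm{TV}(P,P')=1,\qquad\mathrm{TV}(P_X,P'_X)=\gamma(Z).$$
*If $\gamma(Z)=0$, then $R_P(h)+R_{P'}(h)\ge1$ for every $h$. In that case every DA algorithm has expected risk at least $1/2$ on one of the two targets, for every $n$.*

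Appendix B.3 contains the proof. Consider an invariant classifier that is right with probability $c>1/L$ in each class and errs uniformly otherwise. Its confusion matrix is invertible, and its edge is $(2c-1)_+$. With a thousand classes, 51% accuracy guarantees the oracle risk, while 50% accuracy does not exclude an invisible change of every label.

### 3.4 Learning the styles from source domains

Any $M$ source domains define a style model. Let $P^0$ be their uniform mixture, and let $\tau_y(x)\in\mathbb R^M$ be the posterior distribution of the source index given $(x,y)$. This is what a domain classifier estimates.

In the exponential family of Section 2.1, suppose that a target's parameter for class $y$ is an affine combination of the source parameters, with coefficients $c_m$. Its class-conditional density relative to $P^0$ is then proportional to $\prod_m\tau_y(x)_m^{c_m}$. So for a $d$-dimensional family, $d+1$ sources in general position place every target in the model. The sufficient statistics need not be known.

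Now let $\hat\tau$ be an estimate, built from separate data, with $\mathbb E_{P^0}\|\hat\tau_Y(X)-\tau_Y(X)\|\le\delta$. Let $\Omega$ be a finite set of functions $\omega(y,t)\in[0,B]$, with $B\ge1$, that are $\kappa$-Lipschitz in $t$. Let $\mathcal H$ be a finite set of deterministic classifiers. Put $w_\omega(x,y)=\omega(y,\hat\tau_y(x))$, and let $\mathcal F$ consist of the functions
$$f_{\omega,\omega',h}(x)=\operatorname{sign}\big(w_\omega(x,h(x))-w_{\omega'}(x,h(x))\big).$$
Write $\hat{\mathbb E}^0$ and $\hat{\mathbb E}$ for averages over $n$ labeled draws from $P^0$ and $n$ unlabeled target draws. Define
$$\hat\omega\in\arg\min_{\omega\in\Omega}\max_{f\in\mathcal F}\big|\hat{\mathbb E}^0[w_\omega f]-\hat{\mathbb E}f\big|,\qquad\hat h\in\arg\min_{h\in\mathcal H}\hat{\mathbb E}^0\big[w_{\hat\omega}\mathbf 1\{h(X)\ne Y\}\big].$$

**Theorem 3.** *Suppose that some $h_0\in\mathcal H$ has risk at most $(1-\gamma)/2$ on all of $\mathcal Q$, where $\gamma>0$. For any target $P$, let $\eta=\min_{\omega\in\Omega}\|P-\omega(S)P^0\|_1$. With probability at least $1-\zeta$,*
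$$R_P(\hat h)\le\min_{h\in\mathcal H}R_P(h)+\frac{14}{\gamma}\left(\eta+\kappa\delta+B\sqrt{\frac{2\log(6|\Omega|^3|\mathcal H|/\zeta)}{n}}\right).$$

Appendix B.4 contains the proof. The procedure never has to find $h_0$. The term $\eta$ covers both the discretization of the weights and any departure of the target from the model.

## 4 Necessity of CICs for two classes

Let $\mathcal Q$ be a style model with labels $\pm1$. The Bayes risk of $P$ is then $(1-\operatorname{edge}(P))/2$. For $P,Q\in\mathcal Q$, define
$$D(P,Q)=\sup_{g\text{ bounded}}\big\{2\,\mathbb E_P[Yg(X)]-\mathbb E_Q[g(X)^2]\big\},\qquad V^\star=\frac1{\inf_{P,Q\in\mathcal Q}D(P,Q)}.$$
Let $\mathcal E_n$ be the minimax root mean squared error over $\mathcal Q$ for estimating $P(Y=1)$ from $n$ unlabeled draws.

**Theorem 4.** *In every binary style model, the following are equivalent.*

1. *The Bayes risk is bounded away from $1/2$ on $\mathcal Q$.*
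2. *A single classifier has risk at most some $e<1/2$ on all of $\mathcal Q$.*
3. *An informative CIC exists.*
4. *The label proportion can be estimated: $\mathcal E_n\to0$.*
5. *The risk of each classifier can be estimated consistently from unlabeled data, uniformly over $\mathcal Q$.*
6. *From each countable VC class, unlabeled data can select a member whose expected excess risk tends to zero uniformly over $\mathcal Q$.*

*When they hold, the best conditionally invariant classifier is minimax among all fixed classifiers, with worst-case risk $(1-\Gamma)/2$. The least cost of a labeler is exactly $V^\star$, and $\Gamma^{-1}\le V^\star\le\Gamma^{-2}$. In all cases, for every $n$,*
$$\tfrac1{40}\min\big\{1,\sqrt{V^\star/n}\big\}\le\mathcal E_n\le\min\big\{1,\sqrt{V^\star/n}\big\}.\tag{2}$$

Appendix C contains the proof. By Proposition 1 and (2), the target risk of any classifier can be estimated with root mean squared error at most $40\,\mathcal E_n$. The oracle risk in a VC class is attained up to $C\sqrt d\,\mathcal E_n$. The first role of a CIC thus contains the other two, and none of the three can be performed unless a CIC exists.

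## 5 The Gaussian anticausal model

We now let $X=\theta+\epsilon\in\mathbb R^p$, where $\epsilon\sim\mathcal N(0,I)$ is independent of $(\theta,Y)$. Any known nonsingular covariance reduces to this case by whitening. In Wu et al., $\theta$ is a function of $Y$ within a domain. We allow it to be random, so the target may pool any number of hidden domains.

### 5.1 Label-dependent linear perturbations

Assumption 1 of Wu et al. confines the mean of class $y$ to an affine subspace $\Theta_y=\mu_y+U_y$. Let $\mathcal Q_\Theta$ contain all domains with $\theta\in\Theta_Y$ almost surely, and put $\Delta=\min_{y\ne k}\operatorname{dist}(\Theta_y,\Theta_k)$.

**Theorem 5.**

*(a) If $\Delta=0$, the label proportions are not identifiable, and no conditionally invariant classifier has an invertible confusion matrix.*

*(b) If $\Delta>0$, then $\mathcal Q_\Theta$ has a labeler with $|W|\le L\exp\big(\pi^2L^2/(8\Delta^2)\big)$. It also has a deterministic conditionally invariant classifier with an invertible confusion matrix.*

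*(c) If $\Delta^2\ge8\log(2L)$, the labeler can be chosen with $|W|\le2$, and the classifier with risk at most $L^2e^{-\Delta^2/8}$.*

Appendix D.1 contains the proof. No bound depends on $p$, on the dimensions of the $U_y$, or on the size of the perturbations.

A linear CIC must annihilate $U_1+\dots+U_L$, and this can be far more restrictive. Take the skew lines $\{(t,0,\Delta)\}$, $\{(\Delta,t,0)\}$ and $\{(0,\Delta,t)\}$ in $\mathbb R^3$. Every linear CIC is constant, yet for large $\Delta$ there is an exactly invariant classifier with exponentially small risk.

### 5.2 Arbitrary unknown interventions

Suppose now that nothing is known about the law of $(\theta,Y)$, and that we hold only a black-box CIC. For $a\in(0,1]$, let $X^a=X+\sqrt a\,\xi$, with $\xi$ an independent standard Gaussian vector. Assume that we are given $g:\mathbb R^p\to\mathbb R^L$ with
$$\mathbb E[g(X^a)\mid\theta,Y]=e_Y,\qquad\sum_y\sup_x|g_y(x)|\le B.\tag{3}$$
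For instance, if a classifier $h$ applied to $X^a$ has the same invertible confusion matrix $\mathsf C$ for all the means that occur, take $g(x)=\mathsf C^{-1}e_{h(x)}$. With one mean per class, this is ordinary conditional invariance between the noise-augmented source and target.

**Theorem 6.**

*(a) For each measurable $\ell$ with $|\ell|\le1$, there is a function $T$, depending only on $g,\ell,a$ and $n$, such that under (3),*
$$\mathbb E\Big(\frac1n\sum_{i=1}^nT(X_i)-\mathbb E\,\ell(X^a,Y)\Big)^2\le B^2n^{-a}.$$

*(b) No dimension-free guarantee holds for $a=0$. For every $n$, there are a dimension $p$, two binary targets, and a classifier whose accuracy given $(\theta,Y)$ is the same constant $c\ge2/3$ in both, with the following property. The laws of the $n$ unlabeled draws are within $0.1$ in total variation, but some classifier has risk at most $0.1$ on one target and $1/2$ on the other.*

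Appendix D.2 contains the proof. Part (a) estimates the target risk of any classifier that is deployed with the same small input noise. At $a=1$, the estimator averages over the split $X\pm\xi$ of Rasines and Young (2023) and Leiner et al. (2025). For $a<1$, two such noisy copies cannot be made independent, and we extrapolate analytically to zero correlation. This use of complex analysis is in the spirit of Polyanskiy et al. (2017).

## 6 Discussion

In a style model, the error of a CIC with positive edge costs variance and causes no bias. For two classes, such a CIC exists whenever adaptation is possible uniformly over the model.

Three limits should be kept in mind. Invariance must hold across the styles, and Appendix A shows that invariance between two domains alone does not prevent flipping. Signed relabeling uses the kernels $K_s$, while Theorem 3 avoids them at the price of bounded weights and a complexity term. Finally, for $L\ge3$ the majority condition is exact as a condition on the CIC, but particular models need less, as a common style shows.

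We do not know whether the exponent in Theorem 6(a) is optimal. We have not tested the algorithms empirically.

## Appendix A. A nonlinear CIC that lets JointDIP flip the labels

Population JointDIP minimizes the source risk over classifiers built on a linear feature $\phi$, subject to $(\phi(X),Z)$ having the same law in source and target. Part (c) of the JointDIP theorem of Wu et al. concerns models $X=f(Y)+\epsilon$ with uniform labels and a common noise law. For two classes, it asserts that the solution is conditionally invariant whenever the CIC $Z$ has different means in the two classes.

Let $Y=\pm1$ be uniform, let $\epsilon$ be uniform on $(-2,2)\times(-\frac12,\frac12)$, and let $\phi$ be scalar. The source means are $(Y,0)$. The target means are $(-1,1)$ for $Y=1$ and $(1,2)$ for $Y=-1$.

The fractional part $u$ of $X_2+\frac12$ is uniform and independent of $(X_1,Y)$ in both domains. Put $Z=\mathbf 1\{u<k(X)\}$, where $k=\frac14$ for $x_1<-1$ and $k=\frac34$ for $x_1>1$. For $|x_1|\le1$, let $k$ be $\frac12$, $1$ or $0$ according as $x_2$ is nearest to $0$, $1$ or $2$.

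In both domains, $\mathbb E[Z\mid Y=1]=\frac58$ and $\mathbb E[Z\mid Y=-1]=\frac38$, so $Z$ is a CIC satisfying the hypothesis. In both domains $X_1$ has the same law, and $\mathbb E[Z\mid X_1]$ equals $\frac14,\frac12,\frac34$ on the three intervals. So $\phi(x)=x_1$ is feasible. The classifier $\operatorname{sign}(x_1)$ attains the source Bayes risk $\frac14$ and is therefore a solution. Its target risk is $\frac34$.

The published proof treats the joint conditional law of $(\epsilon,Z)$ as invariant, whereas only its two marginals are. The result for linear CICs is not affected by this example.

## Appendix B. Proofs for Sections 2 and 3

### B.1 Proof of Proposition 1

Part (a) follows from Definition 3.

For part (b), we use the fact that a VC class of dimension at most $d$ has $L^2(Q)$ covering numbers at most $(C/\varepsilon)^{Cd}$ for every probability measure $Q$ (van der Vaart and Wellner, 1996, Theorem 2.6.4). Condition on the outputs of the labeler, and let $Q$ put mass proportional to $W_i^2$ on $(\tilde X_i,\tilde Y_i)$. For independent random signs $\sigma_i$, Dudley's entropy bound gives
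$$\mathbb E_\sigma\sup_h\Big|\sum_i\sigma_iW_i\mathbf 1\{h(\tilde X_i)\ne\tilde Y_i\}\Big|\le C\Big(d\sum_iW_i^2\Big)^{1/2}.$$
Symmetrization and Jensen's inequality yield $\mathbb E\sup_h|\hat R(h)-R_P(h)|\le C\sqrt{Vd/n}$. The excess risk is at most twice this supremum. ∎

### B.2 Proof of Theorem 1

"Almost every state" refers to the law of $S$ under $P^0$. Let $\mathcal Q_b\subset\mathcal Q$ be the convex set of domains with bounded density. If an integrable $f$ satisfies $\mathbb E_Pf\ge c$ for all $P\in\mathcal Q_b$, then $\mathbb E[f\mid S=s]\ge c$ for almost every state. To see this, condition $P^0$ on the set of violating states.

**Lemma 1.** *Suppose that $\alpha(s)-\beta(s)\ge1$ and $\int\Psi^2dK_s\le V<\infty$ for almost every state. Then signed relabeling is a labeler with $|W|\le\Psi(x)$ and cost at most $V$.*

*Proof.* Choose a measurable set of *good* states, of full measure, on which both inequalities hold and $K_{(y,t)}\{\tau_y=t\}=1$. At any other state, the algorithm stops. It may then multiply $W$ by any fixed number in $[0,1]$ and return a fixed example.

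At a good state, $(1+\beta)/\alpha\le1$, so Step 2 is well defined. It repeats with probability $\beta/\alpha\le1-1/\alpha\le1-V^{-1/2}$, so the algorithm stops almost surely.

Fix a bounded $\ell$. Let $u(s)$ be the expectation of $W\ell(\tilde X,\tilde Y)$ when the algorithm starts at $s$ with weight one. Then $|u|\le\sup|\ell|$. At a good state $s=(y,t)$, conditioning on the first move gives
$$\alpha(s)u(s)=\int\ell(x,y)K_s(dx)-\sum_{k\ne y}\int\psi_k(x)\,u(k,\tau_k(x))\,K_s(dx).\tag{4}$$
Since $\tau_y=t$ almost surely under $K_s$, the left side equals $\int\psi_y(x)u(y,\tau_y(x))K_s(dx)$. Therefore
$$\int\sum_k\psi_k(x)\,u(k,\tau_k(x))\,K_s(dx)=\int\ell(x,y)K_s(dx).$$
By Step 1, the integrand on the left is $\mathbb E[W\ell(\tilde X,\tilde Y)\mid x]$. Integrating over the law of $S$ under $P$ proves unbiasedness. The bounds on $W$ are immediate. ∎

The second lemma is a standard minimax statement (compare Fan, 1953).

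**Lemma 2.** *Let $\mathcal G$ be a nonempty closed convex subset of a Hilbert space, and let $\mathcal A$ be convex. Let $F(g,A)$ be continuous and concave in $g\in\mathcal G$ and affine in $A\in\mathcal A$. Suppose that $F(\cdot,A_0)$ has bounded superlevel sets for some $A_0$. If $\sup_gF(g,A)\ge c$ for every $A$, then some $g$ satisfies $F(g,A)\ge c$ for all $A$.*

*Proof.* The sets $\{g:F(g,A)\ge c-\varepsilon\}$ with $\varepsilon>0$ are weakly closed, and those with $A=A_0$ are weakly compact. It suffices to show that finitely many of them intersect.

Suppose that those for $A_1,\dots,A_k$ and some $\varepsilon$ do not. Then the convex set
$$\{v\in\mathbb R^k:\text{some }g\text{ has }v_i\le F(g,A_i)\text{ for all }i\}$$
misses $(c-\varepsilon,\infty)^k$. Separation gives a probability vector $\lambda$ with $\sup_gF(g,\sum_i\lambda_iA_i)\le c-\varepsilon$, a contradiction. ∎

**Part (a).** Apply Lemma 2 with $\mathcal A=\mathcal Q_b$ and
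$$\mathcal G=\Big\{g\in L^2(P^0_X;\mathbb R^L):g\ge0,\ \sum_kg_k\le1\Big\},\qquad F(g,P)=\mathbb E_P\Big[g_Y(X)-\sum_{k\ne Y}g_k(X)\Big].$$
We have $F(g,P)=\mathbb E_P\sum_kg_k(X)\big(2P(Y=k\mid X)-1\big)$, whose supremum is $\operatorname{edge}(P)\ge\Gamma$. So one $g$ has $F(g,P)\ge\Gamma$ on all of $\mathcal Q_b$. The scores $\psi=g/\Gamma$ satisfy the hypotheses of Lemma 1, with $\Psi\le1/\Gamma$.

**Part (b).** For $|\ell|\le1$, the function $f(x)=\mathbb E[W\ell(\tilde X,\tilde Y)\mid x]$ is bounded by $1/\Gamma$. Also $\int\ell\,d(P-P')=\int f\,d(P_X-P'_X)$. Take the supremum over $\ell$.

**Part (c).** Let $v_j(x)=\mathbb E[W\mathbf 1\{\tilde Y=j\}\mid x]$, and let $\bar v$ be the average of the $v_j$. Since $\mathcal Q$ is closed under conditioning on the label, $\mathbb E_P[v_j(X)\mid Y=y]=\mathbf 1\{j=y\}$. Moreover
$$|v_j-\bar v|\le\frac{L-1}L\sum_k|v_k|\le\frac{L-1}{L\Gamma}.$$
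We may therefore predict $j$ with probability $\frac1L+\frac\Gamma{L-1}(v_j-\bar v)$. In every domain, the confusion matrix has entries $\frac1L+\frac\Gamma{L-1}\big(\mathbf 1\{j=y\}-\frac1L\big)$. Its diagonal is $(1+\Gamma)/L$, and its eigenvalues are $1$ and $\Gamma/(L-1)$.

**Part (d).** Use the scores $\psi_k(x)=\mathbb P(h(x)=k)/(1-2e)$, and multiply the weight by $1-2e$ at states that are not good. For $\ell\equiv1$, the constant $u\equiv1-2e$ solves (4). It is the only bounded solution with that value off the good states, because $\sup\beta/\alpha<1$. Hence $\sum_jv_j(x)=\mathbb E[W\mid x]=1$.

It follows that
$$2v_j-1=\mathbb E\big[W(2\cdot\mathbf 1\{\tilde Y=j\}-1)\mid x\big]\ge-\frac1{1-2e}.$$
Thus $v_j\ge-c$, where $c=e/(1-2e)$. Predict $j$ with probability $(v_j+c)/(1+Lc)$. The confusion matrix has entries $(\mathbf 1\{j=y\}+c)/(1+Lc)$ and is invertible. The risk is $(L-1)e/(1+(L-2)e)\le(L-1)e$. ∎

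### B.3 Proof of Theorem 2

Let $\pi$ attain the minimum in Definition 4, and draw $Z\sim\sum_y\pi_yq_y$. Given $Z$, divide a circle of length one into $L$ consecutive arcs whose lengths are the posterior probabilities of the classes. Choose a uniform point on the circle. Let $J$ index the arc containing this point, and let $J'$ index the arc containing its antipode.

Both $(Z,J)$ and $(Z,J')$ have density $\pi_yq_y(z)$. An arc of length $r$ contains both points with probability $(2r-1)_+$, so $\mathbb P(J=J')=\gamma(Z)$.

The covariate is $X=(Z,J,J',N)$, with a flag $N\in\{0,1,2,3\}$. Define three domains.

- Under $P$, let $Y=J$ and $N=\mathbf 1\{J=J'\}$.
- Under $P'$, let $Y=J'$ and $N=2\cdot\mathbf 1\{J=J'\}$.
- Under $P''$, let $Y$ be uniform, $Z\sim q_Y$, $J=J'=Y$ and $N=3$. This domain only ensures that every class occurs.

Let $P^0$ be their average. Set $\tau_y(x)=N$ when $N\ge1$. When $N=0$, set $\tau_y(x)=1$ if $J=y$ and $\tau_y(x)=2$ otherwise.

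Then $\tau_Y(X)$ equals $1$, $2$ and $3$ under $P$, $P'$ and $P''$ respectively. So $P$ and $P'$ belong to $\mathcal Q$ and are mutually singular. Given any state $(y,t)$, the law of $Z$ is $q_y$, so $Z$ is a CIC. In both targets, $Y$ is a function of $X$.

The two covariate marginals agree on $\{J\ne J'\}$ and are mutually singular on $\{J=J'\}$. Their distance is therefore $\gamma(Z)$. If it is zero, then $J\ne J'$ almost surely, and every prediction misses at least one of the two labels. ∎

### B.4 Proof of Theorem 3

Let $\varepsilon$ be the last term in the parentheses. The procedure uses at most $3|\Omega|^3|\mathcal H|$ empirical averages of functions bounded by $B$. By Hoeffding's inequality, with probability at least $1-\zeta$ all of them are within $\varepsilon$ of their means. We work on this event, and write $\mathbb E^0$ for expectation under $P^0$.

Let $\omega^\star$ attain $\eta$, and put $\eta'=\eta+\kappa\delta$. Then $\|P-w_{\omega^\star}P^0\|_1\le\eta'$. The criterion defining $\hat\omega$ is at most $\eta'+2\varepsilon$ at $\omega^\star$, and hence also at $\hat\omega$. With $\hat r=w_{\hat\omega}-w_{\omega^\star}$, we obtain
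$$|\mathbb E^0[\hat rf]|\le2\eta'+4\varepsilon\qquad\text{for all }f\in\mathcal F.$$

Let $\sigma=2\cdot\mathbf 1\{h_0(X)=Y\}-1$. By hypothesis, $\mathbb E^0[\sigma\mid S]\ge\gamma$. For $f=f_{\hat\omega,\omega^\star,h_0}$, we have $\hat rf\ge|\hat r|\sigma$ pointwise. The function $r=(\hat\omega-\omega^\star)(S)$ satisfies $\mathbb E^0|r-\hat r|\le2\kappa\delta$ and $\mathbb E^0[|r|\sigma]\ge\gamma\,\mathbb E^0|r|$. Therefore
$$\gamma\,\mathbb E^0|\hat r|\le\mathbb E^0[|\hat r|\sigma]+4\kappa\delta\le2\eta'+4\varepsilon+4\kappa\delta.$$

Every weighted empirical risk is within $\eta'+\mathbb E^0|\hat r|+\varepsilon$ of the corresponding target risk. The excess risk is at most twice this, and hence at most $(6\eta+14\kappa\delta+10\varepsilon)/\gamma$. ∎

## Appendix C. Proof of Theorem 4

Write $I=\inf_{P,Q}D(P,Q)$ and $m_P(x)=\mathbb E_P[Y\mid X=x]$, so that $\operatorname{edge}(P)=\mathbb E_P|m_P|$.

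**Comparison with the edge.** The choice $g=\operatorname{edge}(P)\operatorname{sign}(m_P)$ gives $D(P,Q)\ge\operatorname{edge}(P)^2$. Also $D(P,P)=\mathbb E_Pm_P^2\le\operatorname{edge}(P)$. Hence $\Gamma^2\le I\le\Gamma$.

**The optimal labeler.** Suppose $I>0$. Apply Lemma 2 with $\mathcal G=L^2(P^0_X)$, $\mathcal A=\mathcal Q_b\times\mathcal Q_b$, $A_0=(P^0,P^0)$, and
$$F(g,(P,Q))=2\,\mathbb E_P[Yg]-\mathbb E_Qg^2.$$
We obtain a function $g$ for which $b=\inf_{P\in\mathcal Q_b}\mathbb E_P[Yg]$ and $v=\sup_{Q\in\mathcal Q_b}\mathbb E_Qg^2$ satisfy $2b-v\ge I$. Both numbers are positive and finite, and $b^2/v\ge2b-v\ge I$.

Take the scores $\psi_{\pm1}=(\pm g)_+/b$. For almost every state $s=(y,t)$,
$$\alpha(s)-\beta(s)=\frac yb\int g\,dK_s\ge1,\qquad\int\Psi^2dK_s\le\frac v{b^2}\le V^\star.$$
Lemma 1 gives a labeler of cost at most $V^\star$. With Proposition 1, this proves the upper bound in (2).

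Conversely, given a labeler of finite cost $V$, let $g(x)=\mathbb E[W\tilde Y\mid x]$. Then $\mathbb E_P[Yg]=1$ and $\mathbb E_Qg^2\le V$. Truncations of $g/V$ show that $D(P,Q)\ge1/V$. Hence $V\ge V^\star$.

**The lower bound.** Fix $P,Q\in\mathcal Q$ with $D=D(P,Q)<\infty$, and let $m=\mathbb E_PY$. By changing the label proportions of $P^0$, choose $Q'\in\mathcal Q$ with $\mathbb E_{Q'}Y=-(m+\mathbb E_QY)/2$. For $|t|\le1$, define
$$G_t(dx,dy)=\frac{(1+ty)P(dx,dy)+Q(dx,dy)+2Q'(dx,dy)}{4+tm}.$$
Then $G_t\in\mathcal Q$, and $\mathbb E_{G_t}Y=t/(4+tm)$. This mean has the sign of $t$ and absolute value at least $|t|/5$.

Let $f$ be the density of the signed measure $m_PP_X$ with respect to $(G_0)_X$. Then $|f|\le4$ and $\mathbb E_{G_0}f=m$. Since $Q\le4G_0$, the test function $f/4$ gives $D\ge\frac12\mathbb E_{G_0}f^2-\frac14\mathbb E_{G_0}f^2$. The density of $(G_t)_X$ with respect to $(G_0)_X$ is $1+t(f-m)/(4+tm)$. Therefore
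$$\chi^2\big((G_t)_X\,\|\,(G_0)_X\big)\le4t^2D/9.$$

Take $t=\frac12\min\{1,(nD)^{-1/2}\}$. By tensorization and the inequality $\mathrm{TV}\le\frac12\sqrt{\chi^2}$, the laws of $n$ unlabeled draws from $G_t$ and $G_{-t}$ are within $(e^{1/9}-1)^{1/2}<\frac12$ in total variation. So any guess of the sign of $\mathbb EY$ is wrong with probability at least $\frac14$ under one of them.

It follows that every estimator of $P(Y=1)$ errs by at least $t/10$ with that probability, and $\mathcal E_n\ge t/20$. Likewise, every rule for choosing between the two constant classifiers has expected excess risk at least $t/20$ under one of the two targets. Letting $D$ approach $I$ proves the lower bound in (2), including the case $I=0$.

**The equivalences.** Statement 1 says that $\Gamma>0$. It implies statements 2 and 3 by Theorem 1(c), and statements 4 to 6 by Proposition 1. Statement 2 clearly implies 1, and statement 3 implies 1 by (1). Statement 5 implies 4. If $\Gamma=0$, then $I=0$, and the lower bounds contradict both 4 and 6.

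Finally, the classifier of Theorem 1(c) has risk $(1-\Gamma)/2$ on every domain. This is the supremum of the Bayes risks, so the classifier is minimax. ∎

## Appendix D. Proofs for Section 5

### D.1 Proof of Theorem 5

**Part (a).** Affine subspaces of $\mathbb R^p$ at distance zero share a point $\theta$. Then $\mathcal N(\theta,I)$ is the covariate law of two admissible targets, each consisting of a single class, and these classes differ. The corresponding columns of any invariant confusion matrix coincide.

**The labeler in part (b).** Let $d_{yk}$ be the projection of $\mu_k-\mu_y$ onto $(U_y+U_k)^\perp$. Its norm is $\operatorname{dist}(\Theta_y,\Theta_k)\ge\Delta$. Put $w_{yk}=\frac\pi2d_{yk}/\|d_{yk}\|^2$. The function $w_{yk}^\top(\theta-\mu_y)$ equals $0$ on $\Theta_y$ and $\pi/2$ on $\Theta_k$.

For independent random signs $\sigma_k$, let $w_\sigma=\sum_{k\ne y}\sigma_kw_{yk}$, and define
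$$g_y(x)=\mathbb E_\sigma\big[e^{\|w_\sigma\|^2/2}\cos\big(w_\sigma^\top(x-\mu_y)\big)\big].$$
Then $|g_y|\le\exp(\pi^2L^2/(8\Delta^2))$, and
$$\mathbb E\,g_y(\theta+\epsilon)=\prod_{k\ne y}\cos\big(w_{yk}^\top(\theta-\mu_y)\big).$$
This product is one on $\Theta_y$ and zero on every other $\Theta_k$.

Let $\Pi_y$ be the orthogonal projection onto $U_y$. The labeler draws $\tilde Y=y$ uniformly and returns
$$W=Lg_y(x),\qquad\tilde X=\mu_y+\Pi_y(x-\mu_y)+(I-\Pi_y)\xi,$$
where $\xi$ is a fresh standard Gaussian vector.

The function $g_y$ depends only on $(I-\Pi_y)x$. So $W$ and $\tilde X$ are independent given $(\theta,Y,\tilde Y)$. Only the term $\tilde Y=Y$ contributes to $\mathbb E[W\ell(\tilde X,\tilde Y)\mid\theta,Y]$, and in that term $\tilde X\sim\mathcal N(\theta,I)$. The labeler is therefore unbiased.

The proof of Theorem 1(c) uses only a bounded labeler and closure under conditioning on the label. It now gives a randomized invariant classifier with an invertible confusion matrix $\mathsf C$.

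**Removing the randomization.** We use an extreme point argument, as in Lindenstrauss (1966) and Gutmann et al. (1991). Consider the measurable maps $g$ from $\mathbb R^p$ to the probability simplex that satisfy $\mathbb Eg(\theta+\epsilon)=\mathsf Ce_y$ for all $y$ and all $\theta\in\Theta_y$. They form a nonempty, convex, weak-* compact subset of $L^\infty$. By the Krein–Milman theorem, this set has an extreme point $g$.

Suppose that $g$ is not almost everywhere a vertex of the simplex. Then there are $j\ne k$, $\delta>0$, and a bounded set $A$ of positive measure on which $g_j,g_k\ge\delta$.

Each $U_y^\perp$ is nonzero because $\Delta>0$. By continuity of translation in $L^1$, we can choose nonzero $v_y\in U_y^\perp$ so small that
$$A_0=\bigcap_{J\subseteq\mathcal Y}\Big(A-\sum_{y\in J}v_y\Big)$$
has positive measure. Define $(N_vf)(x)=f(x-v)\,e^{v^\top x-\|v\|^2/2}$. A change of variables gives $\mathbb E(N_vf)(\theta+\epsilon)=e^{v^\top\theta}\,\mathbb Ef(\theta+\epsilon)$. The function
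$$f=\prod_y\big(N_{v_y}-e^{v_y^\top\mu_y}\big)\mathbf 1_{A_0}$$
is bounded and vanishes outside $A$. It satisfies
$$\mathbb Ef(\theta+\epsilon)=\mathbb P(\theta+\epsilon\in A_0)\prod_y\big(e^{v_y^\top\theta}-e^{v_y^\top\mu_y}\big).$$
The right side vanishes on every $\Theta_y$ but not identically, so $f\ne0$. For small $t>0$, both maps $g\pm tf\,(e_j-e_k)$ lie in the set. This contradicts extremality, so $g$ is a deterministic classifier.

**Part (c).** The family $\mathcal Q_\Theta$ lies in the style model with reference class laws $\mathcal N(\mu_y,I)$ and styles $\tau_y=\Pi_y$. Predict $y$ if
$$d_{yk}^\top(x-\mu_y)<\|d_{yk}\|^2/2\qquad\text{for all }k\ne y,$$
and predict class 1 if there is no such $y$. At most one $y$ qualifies, because the left sides for $(y,k)$ and $(k,y)$ sum to $\|d_{yk}\|^2$.

Given any state $(y,t)$, the left side has law $\mathcal N(0,\|d_{yk}\|^2)$. So the error is at most $\frac12(L-1)e^{-\Delta^2/8}\le\frac14$, and $\Gamma\ge\frac12$. Apply parts (a) and (d) of Theorem 1, and remove the randomization as above. ∎

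### D.2 Proof of Theorem 6

**Part (a).** Let $H_{\mathbf k}$, $\mathbf k\in\mathbb N^p$, be the orthonormal Hermite polynomials. For $u\in\mathbb R^p$, $v>0$ and complex $\rho$ with $|\rho|\le1$, define
$$\Lambda(u,v,\rho)=\sum_y\sum_{\mathbf k}\rho^{|\mathbf k|}\;\mathbb E\big[g_y(u+\sqrt v\xi)H_{\mathbf k}(\xi)\big]\;\mathbb E\big[\ell(u+\sqrt v\xi,y)H_{\mathbf k}(\xi)\big].$$
By the Cauchy–Schwarz inequality and Parseval's identity, the coefficients have absolute sum at most $B$. So $\Lambda$ is bounded by $B$, analytic in the open disc, and continuous on its closure. For real $\rho$, Mehler's formula gives
$$\Lambda(u,v,\rho)=\sum_y\mathbb E\big[g_y(u+\sqrt v\xi_1)\,\ell(u+\sqrt v\xi_2,y)\big],$$
where $\xi_1,\xi_2$ are jointly Gaussian standard vectors with cross-covariance $\rho I$.

Put $b=1+a$, and let $F(c)=\mathbb E\Lambda(\theta,b,c/b)$ for $|c|\le b$. By (3), $F(0)=\mathbb E\ell(X^a,Y)$. The vectors $\epsilon+\sqrt a\xi_1$ and $\epsilon+\sqrt a\xi_2$ have covariance $bI$ and cross-covariance $(1+a\rho)I$. Hence
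$$F(c)=\mathbb E\Lambda\big(X,a,(c-1)/a\big)\tag{5}$$
for real $c\in[1-a,1+a]$. By the identity theorem and continuity, (5) holds on the disc $|c-1|\le a$.

The map $c(z)=b(z-a)/(z+a)$ sends the strip $0\le\operatorname{Re}z\le1$ into the disc $|c|\le b$, and $c(a)=0$. Also $c(z)-1=a(z-2-a)/(z+a)$, which has modulus $a$ when $\operatorname{Re}z=1$.

Let $\nu$ be the harmonic measure of the strip seen from the point $a$. It gives mass $1-a$ to the line $\operatorname{Re}z=0$ and mass $a$ to the line $\operatorname{Re}z=1$. For $a=1$, it is the point mass at $1$. The function $n^{(z-a)/2}F(c(z))$ is bounded and continuous on the strip and analytic inside it, so
$$F(0)=\int n^{(z-a)/2}F(c(z))\,d\nu(z).$$
Define
$$T(x)=\operatorname{Re}\int_{\operatorname{Re}z=1}n^{(z-a)/2}\,\Lambda\big(x,a,(c(z)-1)/a\big)\,d\nu(z).$$
By (5), the bias of $T(X)$ comes only from the line $\operatorname{Re}z=0$, and is at most $(1-a)Bn^{-a/2}$. Also $|T|\le aBn^{(1-a)/2}$, so the sample mean has standard deviation at most $aBn^{-a/2}$. Adding the two bounds proves part (a).

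**Part (b).** Let $t$ be large, $N=\lceil e^{t^2/2}\rceil$ and $p=2N$. Split vectors into two blocks of length $N$, written $x=(x',x'')$. Let $\operatorname{par}$ denote the product of the signs of the coordinates of a block.

In the first target, $Y=\pm1$ is uniform, and $\theta'$ is uniform on the vertices of $\{\pm t\}^N$ with parity $Y$. Independently, $\theta''$ is a uniform vertex with one uniformly chosen coordinate replaced by zero. In the second target, the two blocks are exchanged.

The classifier $h$ returns $\operatorname{par}(x')$ or $\operatorname{par}(x'')$ according to a fair coin. In both targets,
$$\mathbb E[h(X)\mid\theta,Y]=\lambda Y/2,\qquad\lambda=\big(1-2\,\mathbb P(\epsilon_1>t)\big)^N.$$
Since $\mathbb P(\epsilon_1>t)\le e^{-t^2/2}/t$, we have $\lambda\to1$ as $t\to\infty$. So $h$ has the constant accuracy $\frac12+\frac\lambda4\to\frac34$. The classifier $\operatorname{par}(x')$ has risk $(1-\lambda)/2\to0$ on the first target and $\frac12$ on the second.

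It remains to compare the covariate laws. The blocks are independent, so it suffices to show that the laws of the two types of block are close in total variation. A block of the first type has independent coordinates with law $\frac12\mathcal N(t,1)+\frac12\mathcal N(-t,1)$. Relative to this law, a block of the second type has density $N^{-1}\sum_ir(x_i)$, where $r(x)=e^{t^2/2}/\cosh(tx)$ has mean one.

Split $r$ at $|x|=t^{-1/2}$. The inner part has mean $\mathbb P(|\epsilon_1|\le t^{-1/2})\le t^{-1/2}$. The outer part is at most $N/\cosh\sqrt t$ and has mean at most one, so its variance is at most $N/\cosh\sqrt t$. Therefore
$$\mathbb E\Big|\frac1N\sum_ir(X_i)-1\Big|\le2t^{-1/2}+(\cosh\sqrt t)^{-1/2}\longrightarrow0.$$
For fixed $n$, a sufficiently large $t$ gives all the stated bounds. ∎
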